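\documentclass[11pt,aps,pra,onecolumn,tightenlines,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\id}{\mathbbm{1}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\avg}{\operatorname{Avg}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\prob}{\operatorname{Prob}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\groupU}{\operatorname{U}}
\newcommand{\ud}{\mathrm{d}}
\newcommand{\ui}{\mathrm{i}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\veps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Limits of the equivalence between cost concentration and gradient vanishing:
Quantum circuits with postselection}
\author{Claude}
\date{Autonomous unpublished manuscript}

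\begin{abstract}
For unitary circuits with independent Haar-random gates, \emph{Miao and Barthel, arXiv:2402.07883}, showed that the variance of each Riemannian single-gate gradient is exactly twice the corresponding cost variance. We determine how much of this equivalence survives when the fixed gates may be non-unitary, as in postselection, and the cost is a normalized expectation value. Each variable gate acts on qubits and is used once. The variance form of the equivalence fails because of a general lower bound. If the output is a pure state whose average energy lies a distance $\delta$ below the second-lowest eigenvalue, then every gate that affects the cost has a gradient variance of at least $\delta^2/35$, however strongly the cost concentrates. The same bound holds for every pure single-qubit output, with $\delta$ the level splitting. Circuits with constant mean success probability have gradient variance $\delta^2/6$ and exponentially small cost variance. What survives is an exact identity in which the gradient is weighted by the relative success probability. For a bounded observable and polynomially many gates of bounded size, it implies that exponential cost concentration is equivalent to gradient vanishing in probability, and to exponential decay of the $q$th absolute gradient moments for any $0<q<1$. If all variable gates act on at least two qubits, the range extends to $q<2$. Both thresholds are sharp.
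\end{abstract}

\maketitle

\section{Introduction}
Variational quantum algorithms minimize a cost function over the gates of a quantum circuit \cite{Cerezo2021}. They become impractical if gradients at a random starting point are exponentially small in the system size $n$. Such a \emph{barren plateau} is usually defined and diagnosed through the variance of the gradient \cite{McClean2018,Larocca2024}. Arrasmith \emph{et al.} showed that, for polynomially many rotation angles, it is equivalent to exponential concentration of the cost \cite{Arrasmith2022}. Miao and Barthel sharpened this to an identity by working directly on the unitary groups of the gates. For each Haar-random gate, the variance of the Riemannian gradient is twice that of the cost \cite{Miao2024}. An equivalence has since been obtained for photonic circuits as well \cite{Makarovskiy2026}.

The identity of Ref.~\cite{Miao2024} holds for every architecture, input state, and observable, and its constant leaves no room for improvement. It does rely on the circuit preserving the norm of the state. This hypothesis is violated by symmetry verification \cite{Bonet2018}, non-unitary filters \cite{Mazzola2019}, linear combinations of unitaries \cite{Koutahi2026}, and circuits conditioned on mid-circuit measurements \cite{Wiersema2023,Gyawali2023}. In these cases, the cost is a ratio whose denominator is a success probability.

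Several works have examined such cost functions. Wiersema \emph{et al.} observed numerically that measurements can stop the decay of gradient variances \cite{Wiersema2023}. Gyawali \emph{et al.} treat postselected costs by expanding around the mean denominator and conjecture that the expansion converges \cite{Gyawali2023}. Koutahi \emph{et al.} transfer lower bounds on the cost variance to the normalized cost when the success probability is itself concentrated \cite{Koutahi2026}. For general nonlinear losses, gradient decay is inherited from the underlying expectation values if the loss has bounded derivatives \cite{Thanasilp2023}, whereas unbounded derivatives can amplify gradients \cite{Ma2026,Tseng2026}. These works leave open how the gradient of a normalized cost is related to the concentration of that same cost when the denominator can be small.

Here, we answer this question for Haar-random gates that are each used once, with no assumption on the size of the success probability. We first extend the identity of Ref.~\cite{Miao2024} to an exact weighted identity (Theorem~\ref{thm:identity}). We then prove a lower bound on the unweighted gradient variance for pure outputs that have low average energy or consist of a single qubit (Theorem~\ref{thm:lower}). It is independent of the system size, the depth, and the cost variance, so it rules out an extension of the equivalence in its usual form. Finally, for polynomially many gates of bounded size, we find exactly which moments of the gradient still characterize cost concentration (Theorem~\ref{thm:moments}). For multi-qubit gates, the variance is the first moment that does not.

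\section{Cost function and Riemannian gradient with postselection}
Consider variable gates $U_i\in\groupU(N_i)$, $i=1,\dotsc,K$, each acting on one or more qubits and each occurring once. Together with a normalized input $|\Psi_0\ket$ and fixed linear maps $W_i$ between finite-dimensional spaces, they define the unnormalized output
\begin{equation}\label{eq:state}
	|\Psi\ket=W_K\tilde U_K\dotsb W_2\tilde U_2W_1\tilde U_1|\Psi_0\ket
	\quad\text{with}\quad \tilde U_i:=U_i\otimes\id.
\end{equation}
The $W_i$ need not be unitary. They may add ancillas, project onto measurement outcomes, or apply a filter $\ue^{-\tau H}$. For a Hermitian observable $O$, the cost function is
\begin{equation}\label{eq:cost}
	E=\frac{\bra\Psi|O|\Psi\ket}{P}\quad\text{with}\quad P:=\bra\Psi|\Psi\ket.
\end{equation}
In a postselected circuit, $P$ is the success probability. We only assume that $P$ is not identically zero. Being real analytic, it then vanishes only on a set of measure zero. Mixed inputs and noise can be included by purification, in which case $O$ acts as the identity on the purifying system.

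The gates are independent and Haar distributed. We write $\avg$, $\var$, and $\prob$ for the joint distribution and add a subscript when only one gate is varied. As in Ref.~\cite{Miao2024}, $g_i$ denotes the Riemannian gradient of $E$ with respect to $U_i$ for the metric $\operatorname{Re}\Tr(X^\dag Y)$. Let $\sigma_1,\dotsc,\sigma_{N^2}$ be the Pauli strings on the qubits of a gate $U\in\groupU(N)$, and set
\begin{equation}\label{eq:D}
	D_aF(U):=\frac1N\,\partial_sF(U\ue^{\ui s\sigma_a})\big|_{s=0},\qquad
	|DF|^2:=\sum_a|D_aF|^2.
\end{equation}
With these derivatives acting on gate $i$, the squared gradient amplitude, the gradient variance, and the averaged single-gate cost variance are
\begin{equation}\label{eq:defs}
	\gamma_i:=\frac1{N_i}\Tr(g_i^\dag g_i)=|DE|^2,\qquad
	\Gamma_i:=\avg\gamma_i,\qquad
	V_i:=\avg\var_{U_i}E.
\end{equation}
No mean has to be subtracted in $\Gamma_i$ because $g_i$ is odd in $U_i$. We allow $\Gamma_i=\infty$. We say that gate $i$ \emph{affects the cost} if $\gamma_i$ is not zero almost everywhere.

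For unitary $W_i$, the results of Ref.~\cite{Miao2024} read
\begin{subequations}
\begin{gather}
	\Gamma_i=2V_i,\label{eq:MB1}\\
	\max_iV_i\leq\var E\leq\sum_iV_i.\label{eq:MB2}
\end{gather}
\end{subequations}
The two bounds in Eq.~\eqref{eq:MB2} are instances of the law of total variance and the Efron-Stein inequality \cite{Efron1981,Steele1986}. They hold for every bounded function of independent variables and hence for the cost \eqref{eq:cost}. It remains to find out what replaces Eq.~\eqref{eq:MB1}.

\section{Single-gate Haar-measure identities}
Let us vary one gate $U=U_i$ and drop the index $i$. We define the relative success probability $p$ and the deviation $f$ of the cost from its $p$-weighted mean,
\begin{equation}\label{eq:pf}
	p:=\frac{P}{\avg_UP},\qquad f:=E-\avg_U(pE).
\end{equation}
Up to additive constants, the numerator and the denominator of $E$ are eigenfunctions of the Laplacian on $\groupU(N)$ with the same eigenvalue. As shown in Appx.~\ref{appx:identity}, integration by parts then gives the following result.

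\begin{theorem}[Exact single-gate identities with postselection]\label{thm:identity}
Fix all gates except $U$ such that $\avg_UP>0$. Then
\begin{equation}\label{eq:weighted}
	\avg_U(p\,\gamma)=\avg_U\big[(1+p)f^2\big]
\end{equation}
and, for every gate dimension,
\begin{equation}\label{eq:twosided}
	\var_UE\leq\avg_U(p\,\gamma)\leq10\var_UE.
\end{equation}
If $P$ has no zeros on $\groupU(N)$, then also
\begin{equation}\label{eq:unweighted}
	\avg_U\gamma=\avg_U\big[\big(2+|D\ln P|^2\big)f^2\big].
\end{equation}
\end{theorem}

For constant $P$, both identities reduce to Eq.~\eqref{eq:MB1}. In general $p\leq N^2$, so Eq.~\eqref{eq:twosided} gives $V_i\leq N_i^2\,\Gamma_i$. A small gradient variance thus still forces a small single-gate cost variance. The converse holds if $p$ is bounded below. Otherwise, the last term in Eq.~\eqref{eq:unweighted} can dominate.

\section{Lower bound on the gradient variance}
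The amplitude of $|\Psi\ket$ along any given state vanishes on a set of gates of codimension at most two. If a filter favors that state, the cost is nearly constant outside a thin tube around this set. A stronger filter makes the tube thinner and its walls steeper. In two transverse dimensions, these effects cancel in the integral of the squared gradient. The next theorem, proven in Appx.~\ref{appx:lower}, turns this picture into a bound that holds at every filter strength.

\begin{theorem}[Gradient variances that cannot vanish]\label{thm:lower}
Let $\lambda_0\leq\lambda_1\leq\dotsb$ be the eigenvalues of $O$, counted with multiplicity on the full space containing $|\Psi\ket$. Suppose that gate $i$ affects the cost, or that $P$ has no zeros.
\begin{enumerate}
\item[(a)] If $\avg E<\lambda_1$, then
\begin{equation}\label{eq:lowerA}
	\Gamma_i\geq\frac1{35}\,(\lambda_1-\avg E)^2.
\end{equation}
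\item[(b)] If $|\Psi\ket\in\mathbb{C}^2$, then, with no condition on $\avg E$,
\begin{equation}\label{eq:lowerB}
	\Gamma_i\geq\frac1{35}\,(\lambda_1-\lambda_0)^2.
\end{equation}
\end{enumerate}
In neither bound can $1/35$ be replaced by a constant larger than $1/6$.
\end{theorem}

Part (b) covers every noiseless circuit with a pure input in which all qubits but one are postselected on a pure state. For a Pauli observable on the remaining qubit, each $\Gamma_i$ is either zero or at least $4/35$, whatever the size and depth of the circuit. Part (a) applies to imaginary-time filters, as shown in Appx.~\ref{appx:filter}.

\begin{corollary}[Cost concentration without decay of the gradient variance]\label{cor:filter}
Let $\mathcal U$ be a unitary $n$-qubit circuit with $K$ variable gates that ends with a layer of variable gates covering all qubits. Let $H$ have a non-degenerate ground state, gap $\Delta$, and spectral width $\Lambda\leq2^{n-1}\Delta$. For $|\Psi\ket=\ue^{-\tau H}\mathcal U|\Psi_0\ket$, $O=H$, and any $\tau\geq3(K+n)/\Delta$,
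\begin{equation}
	\var E\leq2^{-n}\Lambda^2,\quad\text{whereas}\quad
	\Gamma_i\geq\Delta^2/140\quad\text{for all } i.
\end{equation}
\end{corollary}

The circuit $\mathcal U$ may be arbitrarily deep and may have a barren plateau without the filter. The success probability in this corollary can be exponentially small. Section~\ref{sec:examples} gives examples of the same phenomenon with constant mean success probability.

\section{Total cost variance and typical gradients}
In Corollary~\ref{cor:filter}, the gradient variance is due to rare gates. How rare they must be depends on the gate size through
\begin{equation}\label{eq:nu}
	\nu(N):=\begin{cases}1&\text{for } N=2,\\ 2&\text{for } N\geq4.\end{cases}
\end{equation}
We show in Appx.~\ref{appx:smallball} that $\prob(p\leq s)=\mathcal O(s^{\nu/2})$, uniformly over all circuits. Single-qubit gates are special because $\Tr U$ is real on $\operatorname{SU}(2)$, so its zero set has codimension one. Combining this estimate with Theorem~\ref{thm:identity} gives the following result, proven in Appx.~\ref{appx:moments}.

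\begin{theorem}[Sharp form of the equivalence with postselection]\label{thm:moments}
Let $\|O\|\leq1$.
\begin{enumerate}
\item[(a)] For every gate $i$ and every $t>0$, with $\nu=\nu(N_i)$ and a constant $C$ that depends only on $N_i$,
\begin{equation}\label{eq:tail}
	\prob(\gamma_i>t)\leq C\,(V_i/t)^{\nu/(\nu+2)}
	\quad\text{and}\quad
	V_i\leq t+4\prob(\gamma_i>t).
\end{equation}
\item[(b)] Consider a family of circuits with $K=\operatorname{poly}n$ and bounded $N_i$, and fix $q$ with $0<q<\nu(N_i)$ for all gates. The following are equivalent.
\begin{enumerate}
\item[(i)] $\var E$ decays exponentially in $n$.
\item[(ii)] There is a $c>0$ such that $\max_i\prob(\gamma_i>2^{-cn})\leq2^{-cn}$ for all large $n$.
\item[(iii)] $\max_i\avg\gamma_i^{q/2}$ decays exponentially in $n$.
\end{enumerate}
\item[(c)] For every gate dimension $N=2^k$, the exponent $\nu/(\nu+2)$ in Eq.~\eqref{eq:tail} cannot be increased. Moreover, there are circuits with one variable gate of dimension $N$ and mean success probability at least $\min(1/4,1/N)$ for which (i) holds but (iii) fails for every $q\geq\nu(N)$.
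\end{enumerate}
\end{theorem}

For unitary circuits, Eq.~\eqref{eq:MB1} and Markov's inequality give the first bound in Eq.~\eqref{eq:tail} with exponent $1$. With postselection, the best exponent is $1/2$ for multi-qubit gates and $1/3$ for single-qubit gates.

\section{Exactly solvable examples}\label{sec:examples}

\subsection{A gradient variance that does not depend on the filters}\label{sec:chain}
Take a single qubit with $|\Psi_0\ket=|0\ket$, $O=\pm\sigma^z$, and arbitrary invertible $2\times2$ matrices $W_1,\dotsc,W_K$. With the other gates fixed, $E$ depends on $U_i$ only through the Bloch vector $y$ of the normalized state directly after that gate. This vector is uniform on the unit sphere. The three nontrivial derivatives \eqref{eq:D} rotate it at unit angular speed about three orthogonal axes, so $\gamma_i=|\nabla_yE|^2$.

The rest of the circuit acts on the Bloch sphere as a M\"obius transformation, and the Dirichlet integral in two dimensions is conformally invariant. Hence $\avg_y|\nabla_yE|^2=\avg_y|\nabla_yy_3|^2=\avg_y(1-y_3^2)$, that is,
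\begin{equation}\label{eq:twothirds}
	\Gamma_i=2/3\quad\text{for all } i \text{ and all invertible } W_1,\dotsc,W_K.
\end{equation}

Now choose $W_K=\diag(1,\veps)$ with $\veps=2^{-n/2}$ and all other $W_j=\id$. This filter is realized by applying controlled-Hadamard gates to $n$ ancillas in $|0\ket$ and postselecting them on $|0\ket$. The population $u$ of $|0\ket$ before the filter is uniform on $[0,1]$. So $\avg P\geq1/2$ and, for $O=\sigma^z$,
\begin{equation}
	0\leq1-E=\frac{2\veps^2(1-u)}{u+\veps^2(1-u)}\leq\frac{2\veps^2}{u+\veps^2}
	\quad\Rightarrow\quad
	\var E\leq\avg(1-E)^2\leq4\cdot2^{-n}.
\end{equation}
The cost concentrates at its maximum, and its minimum $-1$ lies in an exponentially narrow gorge. Yet all gradient variances equal those of the circuit without a filter.

\subsection{The critical moments}\label{sec:critical}
For $N\geq4$, let $|\phi\ket=|0\dots0\ket\in\mathbb C^N$. For $N=2$, let $|\phi\ket$ be a Bell state of the gate's qubit and a second qubit. With $0<\veps\leq1/2$, take
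\begin{equation}
	O=\id-|\phi\ket\bra\phi|,\qquad
	|\Psi\ket=\big(|\phi\ket\bra\phi|+\veps O\big)\tilde U|\phi\ket,\qquad
	u:=|\bra\phi|\tilde U|\phi\ket|^2.
\end{equation}
For $\veps=2^{-n/2}$, the filter is again realized with $n$ ancillas.

For $N\geq4$, $u$ has density $(N-1)(1-u)^{N-2}$. With $\Pi=|\phi\ket\bra\phi|$, we have $|Du|^2=\|[\Pi,U^\dag\Pi U]\|_2^2/N$. For $N=2$, write $U=x_0+\ui\,x\cdot\sigma$ up to a phase, with $(x_0,x)$ uniform on the three-sphere. Then $u=x_0^2$ has density $\frac2\pi\sqrt{(1-u)/u}$, and $|Dx_0|^2=(1-u)/4$. In both cases,
\begin{equation}
	|Du|^2=\frac2Nu(1-u),\quad P=u+\veps^2(1-u),\quad
	E=\frac{\veps^2(1-u)}{P},\quad
	\gamma=\frac{2\veps^4u(1-u)}{NP^4},
\end{equation}
and $\avg P\geq\avg u=\min(1/4,1/N)$.

Let $c$ and $C$ denote positive constants independent of $\veps$. The density of $u$ is at most $Cu^{\nu/2-1}$, and it is at least $cu^{\nu/2-1}$ for $u\leq1/2$. We have $0\leq E\leq\min(1,\veps^2/u)$. For $\veps^2\leq u\leq2\veps^2$, we have $P<3\veps^2$ and $1-u\geq1/2$. Therefore,
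\begin{equation}\label{eq:critical}
	\var E\leq C\veps^{\nu},\qquad
	\prob\Big(\gamma>\frac1{81N\veps^2}\Big)\geq c\,\veps^{\nu},\qquad
	\avg\gamma^{q/2}\geq c\,\veps^{\nu-q}.
\end{equation}
For $N=2$, the gradient variance grows exponentially in $n$ while the cost variance decays exponentially.

\subsection{Weighting the whole ensemble by the success probability}\label{sec:born}
The weight $p$ in Theorem~\ref{thm:identity} is normalized separately for each choice of the other gates. One could instead use the single weighted average $\avg^{\rm w}F:=\avg(PF)/\avg P$, which describes the gates conditioned on a successful run. The gates are then correlated, and the opposite direction of the equivalence fails.

Start from a GHZ state of $n+1$ qubits, apply $U_1,\dotsc,U_n$ to the first $n$ qubits, postselect these on $|0\dots0\ket$, and measure $\sigma^z$ on the last one. The numbers $u_i=|\bra0|U_i|0\ket|^2$ are independent and uniform on $[0,1]$. With $a=\prod_iu_i$ and $b=\prod_i(1-u_i)$,
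\begin{equation}
	P=\frac{a+b}2,\qquad \avg P=2^{-n},\qquad E=\frac{a-b}{a+b},\qquad
	\gamma_i=\frac{(1-E^2)^2}{4u_i(1-u_i)}.
\end{equation}
By symmetry $\avg^{\rm w}E=0$, and $P(1-E^2)=2ab/(a+b)\leq\sqrt{ab}$. The integrals of $\sqrt{u(1-u)}$ and $1/\sqrt{u(1-u)}$ over $[0,1]$ are $\pi/8$ and $\pi$. Thus,
\begin{equation}
	\avg^{\rm w}E^2\geq1-(\pi/4)^n,\quad\text{whereas}\quad
	\avg^{\rm w}\gamma_i\leq2\,(\pi/4)^n\quad\text{for all } i.
\end{equation}
In the weighted ensemble, this circuit has a barren plateau and a nearly maximal cost variance.

\section{Discussion}
The theorems of Miao and Barthel \cite{Miao2024} concern norm-preserving circuits and are not contradicted by our examples. Our results show how far they extend beyond that setting.

(a) The exact single-gate identity extends to arbitrary fixed maps once the gradient is weighted by the relative success probability.

(b) Cost concentration no longer implies a small gradient variance. For the outputs covered by Theorem~\ref{thm:lower}, a large gradient variance is automatic, so it is no evidence of trainability. Numerical sampling would typically miss this. If the cost concentrates exponentially, then, under the assumptions of Theorem~\ref{thm:moments}(b), an estimate of $\Gamma_i$ from polynomially many random points is exponentially small with overwhelming probability, even when the true value is of order one.

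(c) Under the same assumptions, the practical conclusion of Refs.~\cite{Arrasmith2022,Miao2024} survives if barren plateaus are defined through typical gradients or through moments of order $q<\nu$. Flat gradients and small cost differences then occur together.

The mechanisms have classical relatives. The concentration of a fixed Dirichlet integral under degenerating conformal maps is familiar as bubbling in the theory of harmonic maps \cite{Sacks1981}. Heavy tails caused by zeros of a wave function are known in variational Monte Carlo \cite{Trail2008}, where the zeros lie in configuration space.

Some questions remain. The optimal constant in Theorem~\ref{thm:lower} lies between $1/35$ and $1/6$, and we have not optimized the constant $10$ in Theorem~\ref{thm:identity}. Theorem~\ref{thm:lower} gives no information about an observable whose extreme eigenvalues are degenerate, such as a single Pauli operator on a many-qubit output. We also have not treated gates that occur more than once.

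\appendix

\section{Proof of Theorem~\ref{thm:identity}}\label{appx:identity}
In this appendix and the next, averages refer to the single gate $U\in\groupU(N)$. The only property of $|\Psi\ket$ that we use is that it is a linear function of the matrix $U$. We rescale it such that $\avg P=1$, i.e., $p=P$.

\begin{proof}
\textbf{(a)} Let $L:=\sum_aD_a^2$. By invariance of the Haar measure, $\avg D_aF=0$ for smooth $F$, which allows integration by parts. Every component of $|\Psi\ket$ has the form $\ell(U)=\Tr(AU)$. Since $\sigma_a^2=\id$ and $\Tr(\sigma_a\sigma_b)=N\delta_{a,b}$,
\begin{equation}\label{eq:ell}
	L\ell=-\ell,\qquad |D\ell|^2=\frac{\|A\|_2^2}{N}=\avg|\ell|^2,\qquad
	L|\ell|^2=2\avg|\ell|^2-2|\ell|^2.
\end{equation}
Also $|\ell|^2\leq N\|A\|_2^2=N^2\avg|\ell|^2$, which gives $p\leq N^2$.

The function $h:=pf=\bra\Psi|\big(O-\avg(pE)\big)|\Psi\ket$ has zero mean. Summing Eq.~\eqref{eq:ell} over an eigenbasis of $O$, we find
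\begin{equation}\label{eq:eigen}
	Lp=2(1-p),\qquad Lh=-2h,\qquad \sum_a\|D_a\Psi\|^2=1.
\end{equation}
We have $D_ap=2\operatorname{Re}\bra\Psi|D_a\Psi\ket$ and, where $p>0$, $D_aE=2\operatorname{Re}\bra\Psi|(O-E)|D_a\Psi\ket/p$. Since $\|(O-E)\Psi\|^2\leq p\|O\|^2$, the Cauchy-Schwarz inequality yields the pointwise bounds
\begin{equation}\label{eq:pointwise}
	|Dp|^2\leq4p\quad\text{and}\quad p\,\gamma\leq4\|O\|^2.
\end{equation}

\textbf{(b)} Assume for now that $p$ has no zeros. From $p^2D_af=pD_ah-hD_ap$ and Eq.~\eqref{eq:eigen},
\begin{equation}\label{eq:doob}
	\sum_aD_a(p^2D_af)=pLh-hLp=-2pf.
\end{equation}
This is the usual ground-state (Doob) transform. Multiply it by $p^{\alpha-2}f$ for real $\alpha$ and integrate by parts. With $|Df|^2=\gamma$, this gives
\begin{equation}
	\avg(p^\alpha\gamma)+(\alpha-2)\avg\Big(p^{\alpha-1}f\sum_aD_af\,D_ap\Big)=2\avg(p^{\alpha-1}f^2).
\end{equation}
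Writing $fD_af=\frac12D_af^2$ and integrating by parts again, the second average becomes
\begin{equation}
	-\frac12\avg\Big(f^2\big[2p^{\alpha-1}(1-p)+(\alpha-1)p^{\alpha-2}|Dp|^2\big]\Big).
\end{equation}
Consequently,
\begin{equation}\label{eq:alpha}
	\avg(p^\alpha\gamma)=\avg\Big(f^2\Big[\alpha p^{\alpha-1}+(2-\alpha)p^\alpha
	+\frac{(\alpha-1)(\alpha-2)}2\,p^{\alpha-2}|Dp|^2\Big]\Big).
\end{equation}
The cases $\alpha=1$ and $\alpha=0$ are Eqs.~\eqref{eq:weighted} and \eqref{eq:unweighted}.

\textbf{(c)} Let $X_k:=\avg(p^kf^2)$ and $V:=\var E$, so that $\avg(p\gamma)=X_0+X_1$. We may assume that $f$ is not identically zero. Equations~\eqref{eq:eigen} and \eqref{eq:pointwise} give $\var p=\frac12\avg|Dp|^2\leq2$. As $X_0=V+\cov(p,E)^2$, it follows that
\begin{equation}
	V\leq X_0\leq3V.
\end{equation}
For $\alpha=3$, the left-hand side of Eq.~\eqref{eq:alpha} is non-negative. By Eq.~\eqref{eq:pointwise}, the right-hand side is at most $7X_2-X_3$. Hence $X_2^2\leq X_1X_3\leq7X_1X_2$, i.e., $X_2\leq7X_1$. Using $\avg h=0$,
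\begin{equation}
	X_1=\avg\big[h\,(E-\avg E)\big]\leq\sqrt{X_2V}\leq\sqrt{7X_1V}.
\end{equation}
So $X_1\leq7V$, which proves Eq.~\eqref{eq:twosided}.

\textbf{(d)} If $p$ has zeros, replace $|\Psi\ket$ by $|\Psi\ket\oplus\sqrt\eta\,U|0\ket$ and $O$ by $O\oplus\avg(pE)\id$ with $\eta>0$. The new vector is linear in $U$ and has squared norm $p+\eta>0$. The norm of the observable and the weighted mean of the cost are unchanged. As $\eta\to0$, the new functions $p$, $E$, $f$, and $\gamma$ converge to the original ones wherever $p>0$, and hence almost everywhere. The first three are bounded uniformly in $\eta$, and so is $p\gamma$ by Eq.~\eqref{eq:pointwise}. Equations~\eqref{eq:weighted} and \eqref{eq:twosided} follow by dominated convergence.
\end{proof}

\section{Small success probabilities}\label{appx:smallball}
\begin{lemma}\label{lem:smallball}
Let $p$ be the squared norm of a linear function of $U\in\groupU(N)$ with $\avg p=1$. For all $s>0$, $\prob(p\leq s)\leq\sqrt{8s}$. If $N\geq4$, then also $\prob(p\leq s)\leq C_Ns$, where $C_N$ depends only on $N$.
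\end{lemma}

\begin{proof}
\textbf{(a)} Multiply $Lp=2(1-p)$ by $(p+s)^{-1/2}$, integrate by parts, and use Eq.~\eqref{eq:pointwise}. This gives
\begin{equation}
	\avg\frac{1-p}{(p+s)^{1/2}}=\frac14\avg\frac{|Dp|^2}{(p+s)^{3/2}}\leq\avg\frac{p}{(p+s)^{3/2}}.
\end{equation}
Rearranging,
\begin{equation}
	\avg\frac{s}{(p+s)^{3/2}}\leq\avg\frac{p}{(p+s)^{1/2}}\leq\avg\sqrt p\leq1.
\end{equation}
For $p\leq s$, the integrand on the left is at least $1/\sqrt{8s}$. The first claim follows.

\textbf{(b)} Diagonalizing the Hermitian form $p$, we can write $p=\sum_{k=1}^{N^2}|\Tr(A_kU)|^2$ with $\sum_k\|A_k\|_2^2=N$. One of these matrices, $A$, has largest singular value $a_1\geq1/N$. It suffices to bound $\prob(|\Tr AU|^2\leq s)$. By invariance of the Haar measure, we may take $A=\diag(a_1,\dotsc,a_N)$ with $a_1\geq\dots\geq a_N\geq0$.

Replace $U$ by $U(Y\oplus\id)$ with an independent Haar-random $Y\in\groupU(2)$. For fixed $U$, the trace is $\Tr(BY)$ plus a constant, where $B=\diag(a_1,a_2)\,Q$ and $Q$ is the upper left $2\times2$ block of $U$. Let $b_1\geq b_2$ be the singular values of $B$. Then $\Tr(BY)$ is distributed as $\ue^{\ui\theta}(b_1z+b_2z^*)$, with $z$ uniform on the unit disk and $\theta$ an independent phase. For fixed $\theta$, this variable is uniform on an ellipse of area $\pi(b_1^2-b_2^2)$. Hence,
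\begin{equation}\label{eq:ellipse}
	\prob(|\Tr AU|^2\leq s)\leq s\avg\frac1{b_1^2-b_2^2}.
\end{equation}

In terms of $T=QQ^\dag$ and $d=a_1^2T_{11}-a_2^2T_{22}$, we have $b_1^2-b_2^2=(d^2+4a_1^2a_2^2|T_{12}|^2)^{1/2}$. For $N\geq4$, the matrix $T$ has a density proportional to $\det(\id-T)^{N-4}$ on the Hermitian $2\times2$ matrices with $0\leq T\leq\id$ \cite{Zyczkowski2000,Collins2005}. This density is bounded. On its support, $0\leq T_{11},T_{22}\leq1$ and $|T_{12}|^2\leq T_{11}T_{22}$. Finally,
\begin{equation}
	\int_{|T_{12}|^2\leq T_{11}T_{22}}\frac{\ud^2T_{12}}{b_1^2-b_2^2}
	=\frac{2\pi T_{11}T_{22}}{a_1^2T_{11}+a_2^2T_{22}+|d|}\leq\frac{2\pi}{a_1^2}\leq2\pi N^2.
\end{equation}
So the average in Eq.~\eqref{eq:ellipse} is bounded in terms of $N$ alone.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{appx:lower}
We cover the gate manifold by two-spheres on which $E$ is a ratio of quadratic forms. On such a sphere, the mean squared gradient controls the full range of $E$, no matter how anisotropic the denominator is. Below, $\avg_x$ is the uniform average over the unit sphere $S^2\subset\mathbb R^3$.

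\begin{lemma}\label{lem:sphere}
Let $|\Psi(x)\ket=\sum_{k=1}^3x_k|\Psi_k\ket$ for $x\in\mathbb R^3$, and define $P(x)$ and $E(x)$ by Eq.~\eqref{eq:cost}. If $P$ has no zeros on $S^2$, then
\begin{equation}\label{eq:sphere}
	\avg_x|\nabla E|^2\geq\frac8{105}\,\big(\max_{S^2}E-\min_{S^2}E\big)^2.
\end{equation}
If $P$ has a zero on $S^2$ and $E$ is not constant on $\{P>0\}$, then $\avg_x|\nabla E|^2=\infty$.
\end{lemma}

\begin{proof}
If $P$ has a zero, choose it as the pole of spherical coordinates $(\theta,\varphi)$. Then $|\Psi(x)\ket$ does not depend on the polar component of $x$, so $E$ depends only on $\varphi$. Unless $E$ is constant, the integral $\int\ud\varphi\,\ud\theta\,E'(\varphi)^2/\sin\theta$ diverges.

Otherwise, after a rotation, $P(x)=|Sx|^2$ with $S=\diag(\mu_1,\mu_2,\mu_3)$ and $\mu_1\geq\mu_2\geq\mu_3>0$. Then $E(x)=F(Sx)$, where $F(y)=y^TMy/|y|^2$ for a real symmetric matrix $M$. Adding a constant to $E$, we may assume $\Tr M=0$. The extreme values of $E$ are the extreme eigenvalues of $M$, so
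\begin{equation}\label{eq:range}
	(\max E-\min E)^2\leq2\Tr M^2.
\end{equation}
The map $x\mapsto y=Sx/|Sx|$ is a diffeomorphism of $S^2$ with Jacobian $\det S/|Sx|^3$. By homogeneity, $\nabla E(x)=S\,\nabla F(y)/|Sx|$, and this vector is tangent to the sphere. Using $|Sx|\geq\mu_3$, we obtain
\begin{equation}\label{eq:changevar}
	\avg_x|\nabla E|^2=\avg_y\frac{|Sx|\,|S\,\nabla F(y)|^2}{\mu_1\mu_2\mu_3}
	\geq\frac{\mu_1}{\mu_2}\avg_y(\partial_1F)^2+\frac{\mu_2}{\mu_1}\avg_y(\partial_2F)^2.
\end{equation}
On the sphere, $\partial_kF=2[(My)_k-y_k\,y^TMy]$. The moments of $y$ of order $2$, $4$, and $6$ are the sums over index pairings divided by $3$, $15$, and $105$. With $m_k:=(M^2)_{kk}\geq0$,
\begin{equation}
	\avg_y(\partial_kF)^2=4\Big[\frac{m_k}3-\frac{4m_k}{15}+\frac{2\Tr M^2+8m_k}{105}\Big]
	=\frac{60m_k+8\Tr M^2}{105}.
\end{equation}
Since $\mu_1/\mu_2+\mu_2/\mu_1\geq2$, Eq.~\eqref{eq:changevar} gives $\avg_x|\nabla E|^2\geq\frac{16}{105}\Tr M^2$. Equation~\eqref{eq:range} completes the proof.
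\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{(a)} Write $N=N_i$. For independent Haar-random $U,R\in\groupU(N)$ and $x\in S^2$, define the unitary
\begin{equation}
	U_i(x):=U\,\big(x\cdot\sigma\otimes\id_{N/2}\big)\,R,
\end{equation}
where $\sigma=(\sigma^x,\sigma^y,\sigma^z)$. We call a choice of $U$, $R$, and the other gates a \emph{slice}. On each slice, $|\Psi\ket$ is linear in $x$, as required in Lemma~\ref{lem:sphere}. For each fixed $x$, the gate $U_i(x)$ is Haar distributed and independent of $R$.

Let $v\perp x$ be a unit vector. From $(x\cdot\sigma)(v\cdot\sigma)=\ui\,(x\times v)\cdot\sigma$, we get
\begin{equation}
	\partial_vU_i(x)=\ui\,U_i(x)\,\xi\quad\text{with}\quad
	\xi=R^\dag\big((x\times v)\cdot\sigma\otimes\id\big)R.
\end{equation}
The matrix $\xi$ is Hermitian and traceless with $\Tr\xi^2=N$. Write $g_i=\ui\,U_i(x)Z$. Then $Z$ is Hermitian, $\Tr Z^2=N\gamma_i$, and $\partial_vE=\Tr(Z\xi)$. Also $\Tr Z=0$ because $E$ does not depend on the global phase of the gate.

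Conjugation acts irreducibly on the $(N^2-1)$-dimensional space of traceless Hermitian matrices. Averaging over $R$ at fixed gates therefore turns $(\partial_vE)^2$ into $\Tr Z^2\Tr\xi^2/(N^2-1)$. Summing over two orthogonal tangent directions and averaging over everything else,
\begin{equation}\label{eq:slices}
	\avg_{\rm slices}\avg_x|\nabla E|^2=\frac{2N^2}{N^2-1}\,\Gamma_i\leq\frac83\,\Gamma_i.
\end{equation}

\textbf{(b)} We claim that almost every slice falls under one of the two cases of Lemma~\ref{lem:sphere}. This is clear if $P$ has no zeros. Otherwise, gate $i$ affects the cost by assumption. The quantity $\avg_x(P^4|\nabla E|^2)$ is a polynomial in the real and imaginary parts of the matrices that define the slice. By the calculation in step (a), its mean is a positive multiple of $\avg(P^4\gamma_i)>0$. A nonzero real-analytic function on a connected manifold vanishes only on a null set. Hence $E$ is non-constant on almost every slice, which proves the claim.

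\textbf{(c)} Consider a slice on which $P$ has no zeros, and let $|\phi_0\ket$ be an eigenvector of $O$ for $\lambda_0$. The condition $\bra\phi_0|\Psi(x)\ket=0$ consists of two real linear equations for $x\in\mathbb R^3$, so it has a solution on $S^2$. At this point, $E\geq\lambda_1$. Since $\min E\leq\avg_xE$, Lemma~\ref{lem:sphere} gives
\begin{equation}\label{eq:perslice}
	\avg_x|\nabla E|^2\geq\frac8{105}\,(\lambda_1-\avg_xE)_+^2,
\end{equation}
where $(z)_+=\max(z,0)$. On almost every other slice, the left-hand side is infinite. We average Eq.~\eqref{eq:perslice} over slices and apply Jensen's inequality and Eq.~\eqref{eq:slices}. As $\frac38\cdot\frac8{105}=\frac1{35}$, this proves Eq.~\eqref{eq:lowerA}.

If $|\Psi\ket\in\mathbb C^2$, we apply the same argument to both eigenvectors. On each slice without zeros of $P$, it gives $\max E=\lambda_1$ and $\min E=\lambda_0$. Equation~\eqref{eq:lowerB} follows.

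\textbf{(d)} In the example of Sec.~\ref{sec:chain} with $O=-\sigma^z$, we have $\lambda_1-\lambda_0=2$ and $\lambda_1-\avg E\to2$ for $n\to\infty$. By Eq.~\eqref{eq:twothirds}, $\Gamma_i=2^2/6$. So neither constant can exceed $1/6$.
\end{proof}

\section{Proof of Corollary~\ref{cor:filter}}\label{appx:filter}
\begin{proof}
Let $|\phi_0\ket$ be the ground state and $F=|\bra\phi_0|\mathcal U|\Psi_0\ket|^2$. Averaging over the last layer makes the state maximally mixed, so $\avg F=2^{-n}$. Let $F_j$ be the average of $F$ over $U_{j+1},\dotsc,U_K$. Then $F_0=2^{-n}$, $F_K=F$, and all $F_j$ are positive almost everywhere.

For fixed $U_1,\dotsc,U_{j-1}$, the ratio $F_j/F_{j-1}$ is a positive semidefinite Hermitian form in $U_j$ with mean one. Lemma~\ref{lem:smallball} applies to it and gives
\begin{equation}
	\avg_{U_j}(F_j/F_{j-1})^{-1/4}\leq\int_0^\infty\ud y\,\min\big(1,\sqrt8/y^2\big)=2\cdot8^{1/4}<4.
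\end{equation}
Averaging successively over $U_K,\dotsc,U_1$, we find $\avg F^{-1/4}\leq4^K2^{n/4}$.

The total weight $w$ of excited states in the normalized output obeys
\begin{equation}
	w\leq\min\big(1,\ue^{-2\tau\Delta}/F\big)\leq\ue^{-\tau\Delta/2}F^{-1/4}.
\end{equation}
Since $\ue^{3/2}>4$, the assumption on $\tau$ implies $\avg w\leq4^{-n}2^{n/4}\leq2^{-n}$. From $0\leq E-\lambda_0\leq\Lambda w$, we get $\var E\leq2^{-n}\Lambda^2$ and $\lambda_1-\avg E\geq\Delta-2^{-n}\Lambda\geq\Delta/2$. The filter is invertible, so $P$ has no zeros and Eq.~\eqref{eq:lowerA} applies to every gate.
\end{proof}

\section{Proof of Theorem~\ref{thm:moments}}\label{appx:moments}
\begin{proof}
\textbf{(a)} Let $p_i$ be the relative success probability \eqref{eq:pf} for gate $i$. We average Eq.~\eqref{eq:twosided} and Lemma~\ref{lem:smallball} over the other gates. With a constant $C'$ that depends only on $N_i$, this gives
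\begin{equation}\label{eq:ingredients}
	V_i\leq\avg(p_i\gamma_i)\leq10V_i\quad\text{and}\quad\prob(p_i\leq s)\leq C's^{\nu/2}.
\end{equation}
If $V_i=0$, then $\gamma_i=0$ almost everywhere and there is nothing to prove. Otherwise, Markov's inequality yields, for every $s>0$,
\begin{equation}
	\prob(\gamma_i>t)\leq\prob(p_i\leq s)+\prob(p_i\gamma_i>st)\leq C's^{\nu/2}+\frac{10V_i}{st}.
\end{equation}
The choice $s=(V_i/t)^{2/(\nu+2)}$ proves the first bound in Eq.~\eqref{eq:tail}.

For the second bound, split $\avg(p_i\gamma_i)$ according to whether $\gamma_i\leq t$. Use $\avg p_i=1$ on the first part and $p_i\gamma_i\leq4$ from Eq.~\eqref{eq:pointwise} on the second. The latter inequality also implies
\begin{equation}\label{eq:fartail}
	\prob(\gamma_i>t)\leq\prob(p_i\leq4/t)\leq C'(4/t)^{\nu/2}.
\end{equation}

\textbf{(b)} If (i) holds, then Eq.~\eqref{eq:MB2} gives $V_i\leq2^{-an}$ for some $a>0$, all $i$, and all large $n$. The first bound in Eq.~\eqref{eq:tail} with $t=2^{-an/2}$ gives (ii). If (ii) holds, the second bound gives $V_i\leq5\cdot2^{-cn}$, and (i) follows from Eq.~\eqref{eq:MB2} with $K=\operatorname{poly}n$.

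Statement (iii) implies (ii) by Markov's inequality. Conversely, assume (ii) and put $r=q/2<\nu/2\leq1$. We split the integral $\avg\gamma_i^r=\int_0^\infty\ud t\,rt^{r-1}\prob(\gamma_i>t)$ at $t_0=2^{-cn}$ and $t_1=2^{cn/2}$. Using (ii) on the middle interval and Eq.~\eqref{eq:fartail} on the last one,
\begin{equation}
	\avg\gamma_i^r\leq t_0^r+2^{-cn}\,t_1^r+\frac{2^\nu C'r}{\nu/2-r}\,t_1^{\,r-\nu/2}.
\end{equation}
All three terms decay exponentially. The decay is uniform in $i$ because the $N_i$ are bounded.

\textbf{(c)} Take the circuits of Sec.~\ref{sec:critical}, for which $V_1=\var E$, and set $t=1/(81N\veps^2)$. By Eq.~\eqref{eq:critical}, $V_1/t=\mathcal O(\veps^{\nu+2})$ while $\prob(\gamma_1>t)\geq c\,\veps^\nu$. Letting $\veps\to0$ excludes every exponent larger than $\nu/(\nu+2)$. For $\veps=2^{-n/2}$, the same equation shows that $\var E$ decays exponentially while $\avg\gamma_1^{q/2}$ stays bounded away from zero for every $q\geq\nu$.
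\end{proof}

\end{document}
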